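# Distributed Termination of Average Consensus by Randomized Hankel Extrapolation

Claude

*Autonomous unpublished manuscript*

*Abstract*—Stopping rules based on maximum and minimum consensus wait until the linear iteration has converged. Rules based on Hankel matrices wait for an exact loss of rank, which can take about $2n$ rounds on $n$ nodes. This article shows that the Hankel method can be stopped much earlier. From one extra scalar iteration, started from Gaussian noise, each node builds a polynomial filter and certifies its accuracy. The weights are doubly stochastic on a strongly connected digraph, and the nodes have distinct integer labels or a common bound on $n$. All nodes halt, within $\epsilon$ of the average with probability $1-\delta$. No bound on the diameter, the delays or the spectrum is used. For diagonalizable weights and exact arithmetic, with probability $1-\delta$ a node stops by round $2k+1$, where $k$ is the degree of the best filter designed with full knowledge of the network. This holds when the relative tolerance is polynomially small in the labels, the inverse weights, $1/\delta$ and an eigenvector condition number. Larger tolerances cost a logarithmic factor. For symmetric weights with spectral gap $\gamma$, a variant with logarithmic word length stops in $\gamma^{-1/2}$ rounds, up to a logarithmic factor.

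## 1. Introduction

Agents that compute an average by a linear iteration must decide when to use the result and stop transmitting. Two families of stopping rules address this problem.

The first family monitors the largest and smallest values in the network. It was introduced in [2] and extended to delayed links by Prakash, Talukdar, Attree, Yadav and Salapaka [1]. Later work covers ratio consensus [3], switching topologies [4] and vector states [5]. These rules are cheap, but they need bounds on the diameter and the delays. They also cannot stop before the iteration has converged, which takes on the order of $1/\gamma$ rounds when the spectral gap is $\gamma$.

The second family extrapolates. A node learns a linear recurrence satisfied by its own values and computes the limit from it [6]. The recurrence is found when a Hankel matrix of these values loses rank [7], [8]. No global parameter is needed, but the rank test must be exact and can take about $2n$ rounds. Extrapolation from shorter histories was proposed in [9]. Table I of [1] presents the choice between the two families as a trade between iterations and local resources.

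A designer who knows the spectrum can do better than either family by using a polynomial filter [10], [11]. A known bound on $n$ also permits acceleration [12]. With unrestricted messages and known leaders, even anonymous dynamic networks can halt within $2n-1$ rounds [13]. The question studied here is whether a node that knows nothing about the spectrum can match the best filter for its own network, and know when it has done so.

The natural candidate is the Hankel estimate evaluated before the loss of rank. This is the Shanks transform [14], a Padé approximant. The spectral measure that a node observes has weights of both signs, and Padé approximants of such measures can have spurious poles [15]. No guarantee relative to the best filter appears to be known for them.

*Contributions:* This article shows that random initial values remove the obstacle. For doubly stochastic weights and labeled nodes, the following results are proved.

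- One random trajectory suffices both to construct a filter and to certify it (Theorem 3.1).
- For diagonalizable weights, the stopping round is at most twice the optimal degree plus one, provided the tolerance is polynomially small (Theorem 4.1 and Corollary 4.1). This is the main result. The bound on the tolerance involves an eigenvector condition number, which equals $1$ for symmetric and other normal matrices.
- For arbitrary weights, a variant with one tuning parameter satisfies a weaker bound, which involves the size of the filter coefficients (Theorem 4.2).
- For symmetric weights, a variant tolerates rounded messages (Theorem 4.3).

The main proofs differentiate the logarithm of a Hankel determinant with respect to the noise. First derivatives give the certificate, and second derivatives give the time bound.

Several ingredients are borrowed. The filter is the squared Lanczos polynomial of Sonneveld [16], and the generic absence of Lanczos breakdown is studied in [17]. Testing with a random vector goes back at least to Dixon [18]. Lemma 3.2 is an elementary form of an inequality used by Kane [19]. The bounds on inverse matrices are in the spirit of [20] and [21].

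Section 2 fixes the model. Section 3 gives the algorithm and proves it correct. Section 4 bounds its stopping time. Section 5 compares it with earlier rules, and Section 6 concludes.

## 2. THE CONSENSUS PROTOCOL: DEFINITIONS AND ASSUMPTIONS

The following notation is used.

- *Graph:* $G=\{V,E\}$ has $n\ge2$ nodes and diameter $D$. A link from $j$ to $i$ is written $(i,j)$. The set $B_i(t)$ consists of the nodes with a path of length at most $t$ to $i$.
- *Inputs:* $x(0)\in\mathbb R^n$ has average $\bar x$ and range $R=\max_i x_i(0)-\min_i x_i(0)$. All entries of the matrix $J$ equal $1/n$.
- *Tolerances:* $\epsilon>0$ and $\delta\in(0,1)$ are known to all nodes.

The assumptions are as follows.

A1. $G$ is strongly connected.

A2. $P=[p_{ij}]$ is doubly stochastic, with $p_{ij}>0$ exactly when $i=j$ or $(i,j)\in E$. Node $i$ knows the weights of its incoming links.

A3. A packet sent at time $t$ can be used by time $t+1+\bar\tau$. The delays may otherwise vary arbitrarily, and $\bar\tau$ is unknown.

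A4. Node $i$ has a positive integer label $\nu_i$. For every $m$, at most $m$ nodes have label at most $m$. Also, $\nu_i\ge1/p_{ij}$ for all $(i,j)\in E$.

Distinct serial numbers satisfy the first condition of A4, and so does a common upper bound on $n$. A node meets the second condition by raising its own label. Put $N=\max_i\nu_i$, which the nodes need not know. By A4, the size of any set of nodes is at most its largest label, and $\sum_i\nu_i^{-2}\le\pi^2/6$.

Delays are absorbed by waiting, as in a synchronizer [22]. Packets carry round numbers. A node performs round $t+1$ once it has the round-$t$ packets of all its in-neighbors. Thus round $t$ is complete by time $t(\bar\tau+1)$, and for every delay pattern

$$x(t+1)=Px(t),\qquad y(t+1)=Py(t),\qquad y(0)=\xi. \tag{1}$$

The entries of the *pilot* $\xi$ are independent standard Gaussians, drawn privately by the nodes. Maximum and minimum consensus run on the labels and the inputs in the same rounds. After round $t$, node $i$ therefore knows the largest label $\hat N$ and the range $\hat R$ of the inputs in $B_i(t)$.

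**Definition 1.** *(Filter) A filter is a real polynomial $g$ with $g(1)=1$. For $\theta\in(0,1)$, let $k^*(\theta)$ be the least degree of a filter with $|g(\lambda)|\le\theta$ at every eigenvalue $\lambda\ne1$ of $P$.*

**Definition 2.** *(Optimal degree) Let $k_{\rm opt}$ be the least degree of a filter $g$ with $\|g(P)x-Jx\|_\infty\le\epsilon$ for all $x$ of range at most $R$.*

Thus $k_{\rm opt}$ is the number of rounds needed by the best filter designed with full knowledge of $P$. For such a filter, the induced $\infty$-norm of $g(P)-J$ is at most $2\epsilon/R$, and so is its spectral radius. Hence, for $\epsilon<R/2$,

$$k^*(2\epsilon/R)\le k_{\rm opt}. \tag{2}$$

## 3. RANDOMIZED HANKEL EXTRAPOLATION

In this section a filter is built from the pilot and shown to carry its own error certificate.

### A. The Stationary Filter

Fix a node $i$ and put $z(t)=y_i(t)-y_i(t+1)$. For a polynomial $F(s)=\sum_tF_ts^t$, define

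$$L(F)=\sum_tF_tz(t)=e_i^TF(P)(I-P)\xi .$$

After round $2k+1$, node $i$ can evaluate $L$ on all polynomials of degree at most $2k$.

**Definition 3.** *(Stationary filter) A filter $f$ of degree at most $k$ is stationary of order $k$ if $L(fp)=0$ whenever $\deg p\le k$ and $p(1)=0$. Its value is $h=L(f^2)$.*

Let $\phi(s)$ be the vector with entries $\phi_l(s)=(1-s)s^l$, for $0\le l<k$. These polynomials form a basis for the admissible $p$. Let $H=[L(\phi_l\phi_m)]$, which is a $k\times k$ Hankel matrix. Finally, let

$$d=\dim\operatorname{span}\{e_i^TP^t(I-P):t\ge0\},$$

so that $1\le d\le n-1$.

**Lemma 3.1.** *If $H$ is invertible, there is exactly one stationary filter $f$, and the following hold.*

*(a) For every filter $g$ of degree at most $k$,*

$$h=L(g^2)-\psi^TH^{-1}\psi,\qquad \psi_l=L(g\phi_l). \tag{3}$$

*Moreover, $h=\det H^+/\det H$, where $H^+=[L(s^{l+m})]_{0\le l,m\le k}$.*

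*(b) The gradient of $h$ with respect to $\xi$ is the vector $r$ given by $r^T=e_i^Tf(P)^2(I-P)$.*

*For $1\le k\le d$, the polynomial $\det H$ in $\xi$ is nonzero, so $H$ is almost surely invertible. For $k=d$, almost surely $h=0$.*

*Proof.* See Appendix A. □

**Lemma 3.2.** *Let $\Delta$ be a nonzero real polynomial of degree at most $k$ on $\mathbb R^m$. Evaluate the derivatives below at a standard Gaussian vector, and let $\alpha>0$.*

*(a) For each coordinate $v$, $\big|\partial_v\log|\Delta|\big|\le k/\alpha$ with probability at least $1-k\alpha$.*

*(b) With probability at least $1-m^2k\alpha$, the Hessian $Q$ of $\log|\Delta|$ satisfies $|w^TQw'|\le2k\alpha^{-2}\|w\|_1\|w'\|_1$ for all $w,w'\in\mathbb C^m$.*

*Proof.* See Appendix A. □

Lemmas 3.1 and 3.2 show that the unknown vector $r$ is unlikely to be much larger than the observed number $h$, although $f$ was fitted to the same pilot. The next lemma converts a bound on $r$ into a bound on the error.

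**Lemma 3.3.** *Let $F$ be a filter of degree at most $2k$, and put $r^T=e_i^TF(P)(I-P)$. Let $\hat N$ be the largest label in $B_i(2k+1)$. If $\hat N^4\|r\|_\infty<1$, then $B_i(2k)=V$ and*

$$|e_i^TF(P)x(0)-\bar x|\le\hat N^4\|r\|_\infty R .$$

*Proof.* See Appendix A. □

### B. Distributed Finite-Time Algorithm

---

**Algorithm 1:** Termination by randomized Hankel extrapolation, at node $i$

1. Draw $\xi_i$. Run (1) together with the maximum and minimum protocols.
2. After round $2k+1$, for $k=1,2,\dots$, compute the stationary filter $f$ of order $k$ and its value $h$.
3. Check whether
$$36\,k^4\hat N^7\,(1+\hat R/\epsilon)\,|h|<\delta. \tag{4}$$
If so, put $F=f^2$ and output $\sum_tF_tx_i(t)$. Send this number to the out-neighbors in a final packet, and halt.
4. On receiving a final packet, output its number, forward it, and halt.

---

A node only ever computes genuine iterates of (1). Halting elsewhere can prevent a test from being reached, but cannot change its outcome. Node $i$ is said to *pass by round $T$* if (4) holds at some round up to $T$ in the uninterrupted iteration. In that case some node has halted by time $T(\bar\tau+1)$, and all nodes have halted by time $(T+D)(\bar\tau+1)$.

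**Theorem 3.1.** *Assume A1–A4. Almost surely, node $i$ passes by round $2d+1\le2n-1$, so all nodes halt. With probability at least $1-\delta$, all outputs are within $\epsilon$ of $\bar x$, simultaneously for all inputs and all delay patterns.*

*Proof.* The first claim holds because $h=0$ at order $d$.

For the second, fix $i$ and $k\le d$. The number $\hat N$ does not depend on $\xi$. Put $\alpha=\delta/(12k^3\hat N^3)$.

If $\det H^+$ is the zero polynomial, then $h$ and its gradient $r$ vanish. Otherwise, Lemma 3.1 gives

$$r_v=h\,\big(\partial_v\log|\det H^+|-\partial_v\log|\det H|\big).$$

The two determinants have degrees at most $k+1$ and $k$. Apply Lemma 3.2(a) to both, for each of the at most $\hat N$ nodes $v\in B_i(2k+1)$. All other entries of $r$ are zero. It follows that

$$\|r\|_\infty\le(2k+1)|h|/\alpha\le36k^4\hat N^3|h|/\delta, \tag{5}$$

except with probability at most $(2k+1)\hat N\alpha\le\delta/(4k^2\nu_i^2)$. Summed over $i$ and $k$, these probabilities are at most $(\pi^2/6)^2\delta/4<\delta$.

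Suppose (5) always holds. Then (4) implies $\hat N^4\|r\|_\infty<\epsilon/(\epsilon+\hat R)\le1$. By Lemma 3.3, $B_i(2k)=V$, so $\hat R=R$, and the error is less than $\epsilon$. □

**Remark 1.** *No Hankel matrix has to be stored. The filter $f$ is a multiple of the $k$-th formal orthogonal polynomial of the functional $F\mapsto L((1-s)F)$. These polynomials exist almost surely for $k\le d$, by the argument used for Lemma 3.1, and they obey a three-term recurrence. Each new order therefore costs $O(k)$ operations and $O(k)$ memory, apart from packet buffers. The square $f^2$ is formed only once.*

## 4. THE STOPPING TIME

Assumptions A1–A4 remain in force.

### A. Diagonalizable Weights

Suppose $P$ has a basis $w_1,\dots,w_n$ of complex unit eigenvectors, with eigenvalues $\lambda_j$. Let $\kappa\ge1$ be the largest Euclidean norm of a row of $[w_1\cdots w_n]^{-1}$. For normal $P$ one can take $\kappa=1$. Both weight matrices tested in [1] are normal.

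**Lemma 4.1.** *Let $1\le k\le d$. Suppose a filter $g$ of degree at most $k$ satisfies $|g(\lambda)|\le\theta$ at all eigenvalues $\lambda\neq1$. Then, with probability at least $1-\delta$,*

$$|h|\le16\,n^6\kappa^2\theta^2/\delta^2 .$$

*Proof.* For $w\in\mathbb C^n$, let $H[w]$ be the matrix $H$ with $\xi$ replaced by $w$. It is linear in $w$, so the Hessian $Q$ of $\log|\det H|$ satisfies

$$w^TQw'=-\operatorname{tr}\big(H^{-1}H[w]H^{-1}H[w']\big). \tag{6}$$

Apply Lemma 3.2(b) with $\alpha=\delta/(2n^2k)$. With probability at least $1-\delta/2$, the modulus of (6) is at most $2kn/\alpha^2\le(3n^4/\delta)^2$ for all unit vectors $w,w'$.

Put $a_j=(1-\lambda_j)e_i^Tw_j$. Then $|a_j|\le2$, and $a_j=0$ if $\lambda_j=1$. Since $e_i^TF(P)(I-P)w_j=a_jF(\lambda_j)$, an eigenvector gives a matrix of rank at most one:

$$H[w_j]=a_j\,\phi(\lambda_j)\phi(\lambda_j)^T .$$

Write $K_{jl}=\phi(\lambda_j)^TH^{-1}\phi(\lambda_l)$. The symmetry of $H$ gives $K_{jl}=K_{lj}$. Hence the trace in (6), taken at $w_j$ and $w_l$, equals $a_ja_lK_{jl}^2$. It follows that

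$$|a_ja_lK_{jl}|=|a_ja_l|^{1/2}\,|a_ja_lK_{jl}^2|^{1/2}\le6n^4/\delta .$$

Expand $\xi=\sum_jc_jw_j$ and put $S=\sum_j|c_j|$. Then

$$L(g^2)=\sum_jc_ja_jg(\lambda_j)^2,\qquad \psi=\sum_jc_ja_jg(\lambda_j)\phi(\lambda_j).$$

Substitution in (3) gives

$$|h|\le2\theta^2S+6n^4\theta^2S^2/\delta .$$

Finally, $\mathbb E|c_j|^2\le\kappa^2$, so $\mathbb ES^2\le n^2\kappa^2$. By Markov's inequality, $S^2\le2n^2\kappa^2/\delta$ with probability at least $1-\delta/2$. This bound exceeds $1$, so it also bounds $S$. The claim follows. □

In Lemma 4.1 the filter $g$ appears only in the analysis. The node never has to find it.

**Theorem 4.1.** *Let $P$ be diagonalizable, and put*

$$\theta_0=\frac{\delta^2}{25\,\kappa N^9\sqrt{1+R/\epsilon}} .$$

*Any given node passes by round $2k^*(\theta_0)+1$ with probability at least $1-\delta$.*

*Proof.* Let $k=k^*(\theta_0)\ge1$. If $k\ge d$, apply Theorem 3.1. Otherwise apply Lemma 4.1. Since $k,n,\hat N\le N$ and $\hat R\le R$, the left side of (4) is at most

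$$576N^{17}\kappa^2(1+R/\epsilon)\,\theta_0^2/\delta^2=\frac{576\,\delta^2}{625N}<\delta .\qquad\square$$

**Corollary 4.1.** *Let $P$ be diagonalizable and $\epsilon\le R/4$. With probability at least $1-\delta$, a given node passes by round*

$$2k_{\rm opt}\left\lceil\frac{\log(1/\theta_0)}{\log(R/2\epsilon)}\right\rceil+1 .$$

*If $\epsilon/R\le\delta^4/(5000\kappa^2N^{18})$, this round is $2k_{\rm opt}+1$.*

*Proof.* Taking powers of a filter gives $k^*(\theta^m)\le mk^*(\theta)$. Combine this with (2) and Theorem 4.1. The last condition implies $2\epsilon/R\le\theta_0$. □

**Corollary 4.2.** *Let $P$ be symmetric, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, and put $\gamma_m=1-\lambda_{m+1}$. With probability at least $1-\delta$, a given node passes by round*

$$O\Big(\min_{1\le m<n}\gamma_m^{-1/2}\big[m\log N+\log(1/\delta)+\log(1+R/\epsilon)\big]\Big).$$

*Proof.* A unit eigenvector for $\lambda_2$ has zero sum, so two of its entries differ by at least $n^{-1/2}$. The Cauchy–Schwarz inequality along a path joining them gives $\gamma_1\ge1/(Nn^2)\ge N^{-3}$.

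Let $C_l$ be the Chebyshev polynomial of degree $l$ for $[-1,1-\gamma_m]$, scaled so that $C_l(1)=1$. On that interval, $|C_l|\le2(1+\sqrt{\gamma_m})^{-l}$. The filter

$$C_l(s)\prod_{j=2}^m\frac{s-\lambda_j}{1-\lambda_j}$$

therefore has modulus at most $2(2N^3)^{m-1}(1+\sqrt{\gamma_m})^{-l}$ at every eigenvalue other than $1$. Choose $l$ to make this at most $\theta_0$. □

The same argument bounds the error of the classical estimate, which uses no pilot, when the inputs are noisy.

**Corollary 4.3.** *Let $P$ be diagonalizable, let $k$ and $\theta$ be as in Lemma 4.1, and let $x(0)=x_0+\xi$ with $x_0$ fixed. Consider the Shanks estimate*

$$\frac{\det[x_i(l+m)]_{0\le l,m\le k}}{\det[x_i(l+m)-2x_i(l+m+1)+x_i(l+m+2)]_{0\le l,m<k}} .$$

*With probability at least $1-\delta$, it is within $16n^6\kappa^2\theta^2(1+\|x_0\|_2^2)/\delta^2$ of $\bar x$.*

*Proof.* Use the functional $L(F)=\sum_tF_tx_i(t)-F(1)\bar x=e_i^TF(P)(I-J)x(0)$. The term $F(1)\bar x$ affects neither $H$ nor $\psi$. By Lemma 3.1(a), $h$ is therefore the error of the estimate. The determinant $\det H$ is a nonzero polynomial in $\xi$, as before. Repeat the proof of Lemma 4.1, with $H[w]$ the linear part of $H$ and with $a_j=e_i^T(I-J)w_j$. The coefficients of $x(0)$ now satisfy $\mathbb E|c_j|^2\le\kappa^2(1+\|x_0\|_2^2)$. □

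### B. Arbitrary Doubly Stochastic Weights

When $\kappa$ is large or undefined, a node can add noise of its own. Fix $\eta>0$. Each node runs Steps 2 and 3 a second time, with $z(t)$ replaced by $z(t)+\eta\zeta_t$, where the $\zeta_t$ are private independent standard Gaussians. This needs no extra communication. Let $\|g\|_1$ be the sum of the absolute values of the coefficients of $g$.

**Theorem 4.2.** *With both tests in use, all outputs are within $\epsilon$ of $\bar x$ with probability at least $1-2\delta$. There is an absolute constant $C$ with the following property. If $1\le k\le n$ and a filter $g$ of degree at most $k$ satisfies*

$$\frac{(\|g(P)-J\|_2+\eta\|g\|_1)^2}{\eta}\le\frac{(\delta/2N)^C}{1+R/\epsilon},$$

*then a given node passes by round $2k+1$ with probability at least $1-\delta$.*

*Proof.* See Appendix B. □

The infimum of the left side over $\eta$ is $4\|g\|_1\|g(P)-J\|_2$. Thus the size of the coefficients takes the place of $\kappa$.

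### C. Finite Word Length

Algorithm 1 assumes exact messages. For symmetric $P$, this assumption is removed by using Chebyshev moments [23] together with local noise. Let $T_t$ be the Chebyshev polynomials of the first kind.

---

**Algorithm 2:** Termination with $b$ fractional bits, for symmetric $P$

1. Replace (1) by $x(1)=Px(0)$ and $x(t+1)=2Px(t)-x(t-1)$, and likewise for $y$. Round every state, including the initial ones, to a multiple of $2^{-b}$. Round the transmitted extremes of the inputs outward to integers.
2. After round $2k+1$, set
$$\beta=\frac{\delta}{72k^4\hat N^2},\qquad\omega=12k^2\hat N2^{-b},\qquad\eta=\frac{10k\omega}{\beta}.$$
Draw independent centered Gaussians $\zeta_0,\dots,\zeta_{2k}$, with variance $1$ for $\zeta_0$ and $1/2$ for the others. Define a linear functional by
$$\tilde L(T_t)=y_i(t)-\tfrac12\big(y_i(t+1)+y_i(|t-1|)\big)+\eta\zeta_t .$$
3. Check whether $\tilde L$ has a unique stationary filter $f$ of order $k$, with value $h$ satisfying
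$$6\beta^{-3}\hat N^4\big(1+2(\hat R+1)/\epsilon\big)|h|<1. \tag{7}$$
If so, write $f^2=\sum_tF_tT_t$ and output $\sum_tF_tx_i(t)$, rounded with error at most $\epsilon/2$. Halting proceeds as in Algorithm 1.

---

Computations inside a node are taken to be exact.

**Theorem 4.3.** *Let $P$ be symmetric and put $A=1+(R+1)/\epsilon$. There is an absolute constant $C$ such that, with probability at least $1-\delta$, both of the following hold.*

*(a) Every output of Algorithm 2 is within $\epsilon$ of $\bar x$.*

*(b) Every node passes by round $2k+1$ if some filter $g$ of degree at most $k$ satisfies*

$$\max_{\lambda_j\ne1}|g(\lambda_j)|^2+2^{-b}\max_{[-1,1]}|g|^2\le\frac1A\Big(\frac{\delta}{2kN}\Big)^C .$$

*In particular, $b=O(\log(NA/\delta))$ suffices for passing by round $O(\gamma_1^{-1/2}\log(NA/\delta))$.*

*Proof.* See Appendix C. □

If $b$ is too small, Algorithm 2 may never stop, but part (a) still holds.

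## 5. RESULTS AND DISCUSSION

Table I compares the rules for symmetric weights with a small gap $\gamma_1$. Each round takes at most $\bar\tau+1$ time steps.

Table I: Comparison of stopping rules.

| Rule | Requires | Rounds |
|---|---|---|
| Max-min [1], [2] | bounds on $D$ and $\bar\tau$ | $\Omega(\gamma_1^{-1}\log(R/\epsilon))$ for the worst input |
| Chebyshev filter [11] | bounds on the spectrum | $O(\gamma_1^{-1/2}\log(nR/\epsilon))$ |
| Hankel rank test [7], [8] | generic inputs, exact arithmetic | about $2d$ |
| Best filter | the matrix $P$ | $k_{\rm opt}$ |
| Algorithm 1 | labels, exact arithmetic | at most $2\min\{d,k^*(\theta_0)\}+1$, with probability $1-\delta$ |

As an example, join two bounded-degree expanders of $n/2$ nodes by one edge. Use constant link weights and labels of polynomial size, and fix $\delta$ and $\epsilon/R$ at small constants. Then $\gamma_1=O(1/n)$, while $\gamma_2$ is bounded below. The max-min rule needs $\Omega(n)$ rounds on the worst input. The Chebyshev filter for $[-1,\lambda_2]$ needs degree $\Omega(\sqrt n)$. By Corollary 4.2, Algorithm 1 stops in $O(\log n)$ rounds, without being told that there is a bottleneck.

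The results have three limitations. First, the comparison is with polynomial filters of the given matrix. Protocols that aggregate along a spanning tree lie outside this class and can be faster. Second, the powers of $N$ have not been optimized. They enter the rates only through logarithms, but on very small networks the test may first succeed at the exact loss of rank. Third, for non-normal $P$ the bounds depend on either $\kappa$ or $\|g\|_1$. Whether both can be avoided is left open.

## 6. CONCLUSION

The Hankel method need not wait for a loss of rank. With one Gaussian pilot, a labeled node can construct and certify a filter on any strongly connected network with doubly stochastic weights. For diagonalizable weights, exact arithmetic and polynomially small tolerances, it needs essentially at most twice as many rounds as the best filter designed with full knowledge of the network. For symmetric weights, the square-root dependence on the spectral gap survives with messages of logarithmic length.

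## APPENDIX A: PROOFS OF LEMMAS IN SECTION 3

### A. Proof of Lemma 3.1

Every filter of degree at most $k$ has the form $g-c^T\phi$. It is stationary exactly when $Hc=\psi$. This gives existence, uniqueness and (3).

The change of basis from $1,s,\dots,s^k$ to $1,\phi_0,\dots,\phi_{k-1}$ has determinant $\pm1$. In the new basis, (3) with $g=1$ is the Schur complement of $H$. Hence $\det H^+=h\det H$, which proves (a).

For (b), differentiate $h=L(f^2)$:

$$\partial_vh=(\partial_vL)(f^2)+2L(f\,\partial_vf).$$

Since $f(1)=1$ for all $\xi$, the polynomial $\partial_vf$ vanishes at $1$. The second term is therefore zero, and the first is $r_v$.

By A1 and A2, multiplication by $I-P$ is invertible on row vectors with zero sum. The vectors $e_i^TP^t(I-P)$ with $t<d$ are linearly independent, and hence so are the vectors $e_i^TP^t(I-P)^3$ with $t<d$. For $k\le d$, one can thus choose $\xi$ so that $L((1-s)^2s^t)$ equals $0$ for $t<k-1$ and $1$ for $t=k-1$. Then $H$ is anti-triangular with determinant $\pm1$. So $\det H$ is a nonzero polynomial.

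Finally, a nonzero polynomial $g$ of least degree with $e_i^Tg(P)(I-P)=0$ has degree $d$. It satisfies $g(1)\ne0$, because otherwise a factor $1-s$ could be cancelled. Scale it to be a filter. With this $g$ and $k=d$, both terms of (3) vanish. □

### B. Proof of Lemma 3.2

Fix a unit vector $u$ and condition on the component of the Gaussian vector orthogonal to $u$. Almost surely, $\Delta$ becomes a nonzero polynomial in the remaining standard Gaussian coordinate $s$. It has at most $k$ complex roots $s_l$, which do not depend on $s$.

The Gaussian density is less than $1/2$. Hence $|s-s_l|>\alpha$ for all $l$, with probability at least $1-k\alpha$. On this event,

$$\big|\partial_u\log|\Delta|\big|=\Big|\sum_l\frac1{s-s_l}\Big|\le\frac k\alpha,\qquad\big|\partial_u^2\log|\Delta|\big|=\Big|\sum_l\frac1{(s-s_l)^2}\Big|\le\frac k{\alpha^2}.$$

This proves (a).

For (b), use the at most $m^2$ directions $e_v$ and $u=(e_v+e_{v'})/\sqrt2$ with $v\neq v'$. Since $Q_{vv'}=u^TQu-(Q_{vv}+Q_{v'v'})/2$, every entry of $Q$ has modulus at most $2k/\alpha^2$. □

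### C. Proof of Lemma 3.3

Put $q^T=e_i^TF(P)$. Its entries sum to $1$ and vanish outside $B_i(2k)$. Also $\|r\|_1\le\hat N\|r\|_\infty$.

Let $a>a'$ be consecutive values taken by $q$, and let $U=\{v:q_v\ge a\}$. Double stochasticity gives

$$\Phi:=\sum_{u\in U,\,v\notin U}p_{uv}=\sum_{u\notin U,\,v\in U}p_{uv}.$$

Therefore

$$\sum_{v\in U}r_v=\sum_{u\in U,\,v\notin U}q_up_{uv}-\sum_{u\notin U,\,v\in U}q_up_{uv}\ge\Phi\,(a-a').$$

One of $U$ and its complement contains no zero of $q$, and so lies in $B_i(2k)$. By A1 that set has an incoming link, and by A4 the link has weight at least $1/\hat N$. Hence $\Phi\ge1/\hat N$ and $a-a'\le\hat N^2\|r\|_\infty$.

The vector $q$ takes at most $\hat N+1$ values, so

$$\max q-\min q\le\hat N^3\|r\|_\infty<1/\hat N\le\max q .$$

Thus $q$ is positive everywhere. It follows that $B_i(2k)=V$ and $n\le\hat N$. Since $1/n$ lies between $\min q$ and $\max q$, one has $\sum_v|q_v-1/n|\le\hat N^4\|r\|_\infty$. The error equals $\sum_v(q_v-1/n)(x_v(0)-\bar x)$, which gives the claim. □

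## APPENDIX B: PROOF OF THEOREM 4.2

The functional is now $L(F)=e_i^TF(P)(I-P)\xi+\eta\sum_tF_t\zeta_t$. The second differences of $\zeta$ can be prescribed freely, so $\det H$ is a nonzero polynomial in $(\xi,\zeta)$ for every $k$. Parts (a) and (b) of Lemma 3.1 are unchanged. The proof of Theorem 3.1 therefore applies to the second test, which gives the first claim.

At order $k\le n$ there are $m=n+2k+1\le4n$ Gaussian variables. Apply Lemma 3.2(b) with $\alpha=\delta/(2m^2k)$. For $|s|=1$, take the complex direction with $\xi=0$ and $\zeta_t=s^t$. It has $1$-norm $2k+1$ and contributes the matrix $\eta\,\phi(s)\phi(s)^T$ to $H$. By (6), the polynomial $K(s,s')=\phi(s)^TH^{-1}\phi(s')$ satisfies

$$|K(s,s')|\le B/\eta\quad\text{for }|s|=|s'|=1,\qquad B=(2k+1)\sqrt{2k}/\alpha .$$

By Cauchy's formula, its coefficients $K_{tt'}$ obey the same bound.

Put $X=\|g(P)-J\|_2+\eta\|g\|_1$ and $W=\|(\xi,\zeta)\|_2$. Since $\|P\|_2\le1$ and $J(I-P)=0$, one has $|L(s^tg)|\le2XW$ for $t\le k$. Moreover,

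$$\psi^TH^{-1}\psi=\sum_{t,t'\le k}K_{tt'}L(s^tg)L(s^{t'}g),\qquad|L(g^2)|\le2\|g\|_1XW\le2X^2W/\eta .$$

Hence (3) gives

$$|h|\le\big(2W+4(k+1)^2BW^2\big)X^2/\eta .$$

With probability at least $1-\delta/2$, $W^2\le2m/\delta$. The factor multiplying $X^2/\eta$ is then polynomial in $N/\delta$, so (4) holds when $C$ is large enough. □

## APPENDIX C: FINITE WORD LENGTH FRAMEWORK

The following lemma is a two-sided estimate that is stable under perturbation. Its constants do not depend on the measure.

**Lemma C.1.** *Let $\sigma$ be a finite positive measure on $[-1,1]$ with infinite support, and put $\|F\|^2=\int F^2d\sigma$. Let $L$ be a centered Gaussian linear functional on polynomials of degree at most $2k$, with $\operatorname{Var}L(F)=\|F\|^2$. Put $M=2k+1$ and let $0<\beta\le1/(2M^2)$.*

*With probability at least $1-2M^2\beta$, the following holds. Every linear functional $\tilde L$ with $|\tilde L(F)-L(F)|\le\beta\|F\|/2$ for all $F$ has a unique stationary filter $f$ of order $k$. Its value $h$ satisfies*

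$$\frac{\beta^3}6\|f^2\|\le|h|\le\frac{3\sqrt M}{\beta^3}\|g^2\|$$

*for every filter $g$ of degree at most $k$.*

*Proof.* Gaussian quadrature [23] provides $M$ distinct real points $s_j$ and weights $\rho_j>0$ that integrate polynomials of degree at most $2M-1$ exactly against $\sigma$. Let $\ell_j$ be the Lagrange polynomials of these points, which have degree $2k$. The variables $\chi_j=L(\ell_j)/\sqrt{\rho_j}$ are independent standard Gaussians, and

$$L(F)=\sum_j\sqrt{\rho_j}\,\chi_jF(s_j).$$

On the space $\Pi$ of polynomials of degree at most $k$, define

$$\langle p,p'\rangle_+=\sum_j\sqrt{\rho_j}\,p(s_j)p'(s_j),$$

with norm $|\cdot|_+$. The quadrature rule and the Cauchy–Schwarz inequality give

$$\|pp'\|\le|p|_+|p'|_+,\qquad|p|_+^2\le\sqrt M\,\|p^2\|. \tag{8}$$

Let $\bar\chi$ be the mean of the $\chi_j$. It has variance $1/M$ and is independent of the differences $\chi_j-\bar\chi$. The symmetric form $L(pp')$ is thus $\bar\chi\langle p,p'\rangle_+$ plus a form independent of $\bar\chi$.

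Consider the eigenvalues of this form, relative to $\langle\cdot,\cdot\rangle_+$, on $\Pi$ and on $\Pi_0=\{p\in\Pi:p(1)=0\}$. There are $M$ of them in all. Each equals $\bar\chi$ plus an independent quantity, so it lies in $[-\beta,\beta]$ with probability at most $\beta\sqrt M$. Also, $\max_j|\chi_j|>1/(2\beta)$ has probability at most $4M\beta^2$. The total probability of these events is at most $2M^2\beta$.

Outside these events, (8) shows that the eigenvalues of $\tilde L(pp')$ have modulus in $[\beta/2,1/\beta]$ on both spaces. Invertibility on $\Pi_0$ gives a unique stationary filter $f$.

Let $g_0$ minimize $|\cdot|_+$ among filters in $\Pi$, and put $\mu=|g_0|_+$. For $p\in\Pi_0$ one has $\tilde L((g_0-f)p)=\tilde L(g_0p)$. Hence $|g_0-f|_+\le2\mu/\beta^2$, and

$$|f|_+\le3\mu/\beta^2. \tag{9}$$

Stationarity also gives $\tilde L(fp)=h\,p(1)$ for all $p\in\Pi$. Taking $p=g_0$ yields $|h|\le3\mu^2/\beta^3$. Since $\mu\le|g|_+$, the upper bound follows from (8).

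By the minimality of $g_0$, $|p(1)|\le|p|_+/\mu$ on $\Pi$. Invertibility on $\Pi$ then gives $|f|_+\le2|h|/(\beta\mu)$. Multiplying by (9) yields $\|f^2\|\le|f|_+^2\le6|h|/\beta^3$. □

*Proof of Theorem 4.3.* Fix $i$ and $k$. Without rounding, $x(t)=T_t(P)x(0)$ and $y(t)=T_t(P)\xi$.

An initial rounding error is propagated by $T_t(P)$. An error made in round $l\ge1$ is propagated by the Chebyshev polynomial of the second kind of degree $t-l$, evaluated at $P$. For $t\ge1$, each of these matrices has spectral norm at most $t$, and its $i$-th row is supported in $B_i(t)$. Up to round $2k+1$, the errors in $x_i$ and $y_i$ are therefore at most

$$(2k+2)(2k+1)\hat N^{1/2}2^{-b}\le\omega .$$

Write $F=\sum_tF_tT_t$. Since $(1-s)T_t=T_t-(T_{t+1}+T_{|t-1|})/2$, the functional without rounding is

$$L(F)=e_i^TF(P)(I-P)\xi+\eta\sum_tF_t\zeta_t .$$

Its variance is

$$\|F\|^2=\|e_i^TF(P)(I-P)\|_2^2+\eta^2\int_{-1}^1\frac{F(s)^2\,ds}{\pi\sqrt{1-s^2}}. \tag{10}$$

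By the spectral theorem, (10) has the form required in Lemma C.1. It also gives $\sum_t|F_t|\le\sqrt{6k}\,\|F\|/\eta$. Therefore

$$|\tilde L(F)-L(F)|\le2\omega\sum_t|F_t|\le\beta\|F\|/2 .$$

The conclusion of Lemma C.1 fails with probability at most $18k^2\beta\le\delta/(4k^2\nu_i^2)$. So it holds for all $i$ and $k$ with probability at least $1-\delta$. Assume this event.

(a) Put $U=6\beta^{-3}|h|$, so that $\|f^2\|\le U$. By (10), the vector $r$ of Lemma 3.3, with $F=f^2$, satisfies $\|r\|_\infty\le U$. Rounding of the states changes the estimate by at most $\omega\sum_t|F_t|\le U$. If (7) holds, Lemma 3.3 applies and $\hat R\ge R$. The error before the final rounding is then at most $\hat N^4U(\hat R+1)<\epsilon/2$.

(b) By (10),

$$\|g^2\|\le2\max_{\lambda_j\ne1}|g(\lambda_j)|^2+\eta\max_{[-1,1]}|g|^2 .$$

Both $1/\beta$ and $2^b\eta$ are bounded by polynomials in $kN/\delta$, and $\hat R\le R+2$. The upper bound of Lemma C.1 therefore implies (7) when $C$ is large enough.

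For the last claim, take the Chebyshev filter of Corollary 4.2 with $m=1$. Its modulus is at most $1$ on $[-1,1]$, and at most $2(1+\sqrt{\gamma_1})^{-k}$ at the eigenvalues other than $1$. Since $\gamma_1\ge N^{-3}$, the condition in (b) holds for $k$ and $b$ of the stated orders. □
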